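\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\hat h}
\newcommand{\vol}{\operatorname{vol}}

\title{A Randomized FPTAS for Additive Nash Social Welfare with Exact EF1 and Pareto Optimality for a Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to agents with additive valuations. An allocation of maximum Nash social welfare is envy-free up to one good (EF1) and Pareto optimal (PO), but finding one is NP-hard already for two agents. For a fixed number of agents, Mahara~\cite{Mah} computes in polynomial time an EF1 and fractionally Pareto optimal allocation whose Nash social welfare is within a factor $\mathrm e^{1/\mathrm e}$ of the maximum. Dynamic programming comes arbitrarily close to the maximum, but guarantees neither EF1 nor PO.

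We obtain the three guarantees together. For every fixed number of agents, we give a randomized algorithm whose output is always exactly EF1, exactly PO, and of Nash social welfare at least $1-\varepsilon$ times the maximum. Its expected running time is polynomial in the input length and $1/\varepsilon$. Here PO cannot be strengthened to fractional Pareto optimality. Our main tool is a randomized algorithm for paths in acyclic digraphs with a fixed number of objectives. It turns any path into an exactly Pareto optimal one at an inverse-polynomial loss in each objective.
\end{abstract}

\section{Introduction}\label{sec:int}
When indivisible goods are divided among agents, the standard requirements are \emph{envy-freeness up to one good} (EF1) for fairness and \emph{Pareto optimality} (PO) for efficiency. Caragiannis et al.~\cite{CKM} proved that, under additive valuations, both follow from maximizing the \emph{Nash social welfare}, the geometric mean of the agents' values. This maximization is NP-hard even for two identical agents, where it contains \textsc{Partition}. It is therefore natural to ask how much of the rule can be kept in polynomial time.

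One answer comes from markets. Building on Barman, Krishnamurthy, and Vaish~\cite{BKV}, Mahara~\cite{Mah} gave a polynomial-time algorithm for a fixed number of agents. Its output is EF1, \emph{fractionally Pareto optimal} (fPO), and an $\mathrm e^{1/\mathrm e}$-approximation of the maximum Nash social welfare. A constant loss is unavoidable for fPO allocations (Proposition~\ref{prop:fpo}), and hence for every algorithm that returns an equilibrium of a linear Fisher market.

Another answer comes from rounding. For a fixed number of agents, Nash social welfare has a fully polynomial-time approximation scheme (FPTAS)~\cite{NR}. However, an arbitrarily small rounding error can destroy both EF1 and PO. The output cannot simply be repaired by Pareto improvements, because deciding whether one exists is NP-complete even for two agents~\cite{ABL,KBK}.

In this paper we show that, for a fixed number of agents, near-optimal Nash social welfare can be computed together with exact EF1 and exact PO.

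\subsection{Related Work}
\paragraph{Computing fair and efficient allocations}
An EF1 and PO allocation can be found in pseudo-polynomial time~\cite{BKV}. For a fixed number of agents, Garg and Murhekar~\cite{GM} reported a polynomial-time algorithm for EF1 and PO, and Mahara~\cite{Mah} gave one for EF1 and fPO. All of these use market equilibria. Kulkarni, Mehta, and Taki~\cite{KMT} use enumeration and linear programming instead, and obtain an approximation scheme for maximin shares with approximate Pareto optimality. For submodular valuations, EF1 and PO can be incompatible~\cite{MS}.

\paragraph{Approximating Nash social welfare}
The problem is APX-hard when the number of agents is part of the input~\cite{Lee}, so an approximation scheme needs some restriction such as ours. The closest earlier results are the FPTAS of Nguyen and Rothe~\cite{NR} and Theorem~1.2 of~\cite{Mah}, both described above. We know of no earlier approximation scheme for general additive valuations that guarantees EF1 and PO.

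\paragraph{Multiobjective optimization}
An \emph{$\varepsilon$-Pareto set} contains, for each feasible solution, one that is as good up to a factor $1+\varepsilon$ in every objective. Such sets can be computed efficiently for shortest paths~\cite{War} and for many other problems~\cite{PY}, but their members may be dominated. Sets that are exact in some of the objectives are studied in~\cite{BHR,HBR}.

\subsection{Our Contributions}
A \emph{Las Vegas} algorithm is a randomized algorithm whose output is always correct.

\begin{theorem}\label{thm:main}
Fix the number of agents. There is a Las Vegas algorithm that, given nonnegative rational additive valuations and a rational $\varepsilon\in(0,1)$, returns an EF1 and PO allocation whose Nash social welfare is at least $1-\varepsilon$ times the maximum. Its expected running time is polynomial in the input length and $1/\varepsilon$.
\end{theorem}

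We derive this from a general theorem on paths, in which all objectives are maximized.

\begin{theorem}\label{thm:path}
Fix $D\ge1$. There is a Las Vegas algorithm for the following problem. The input is an acyclic digraph with a source, a sink, and a rational vector in $[-1,1]^D$ on each arc, together with a source--sink path $x^0$ and a rational $\delta\in(0,1)$. The output is a Pareto optimal source--sink path whose total vector is, in each coordinate, at least that of $x^0$ minus $\delta$. The expected running time is polynomial in the input length and $1/\delta$.
\end{theorem}

\begin{corollary}\label{cor:sp}
For the shortest path problem with a fixed number of nonnegative rational cost functions, an $\varepsilon$-Pareto set consisting only of Pareto optimal paths can be computed by a Las Vegas algorithm in expected time polynomial in the input length and $1/\varepsilon$.
\end{corollary}

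The degrees of these polynomials depend on the number of agents or objectives, and they are large. A simple example shows that fPO cannot replace PO in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:fpo}
Let $1\le k<n$ and $1\le\alpha<(n/k)^{k/n}$. There is an additive instance with $n$ agents in which no fPO allocation attains a $1/\alpha$ fraction of the maximum Nash social welfare.
\end{proposition}

For $k\approx n/\mathrm e$, the bound tends to the ratio $\mathrm e^{1/\mathrm e}$ of~\cite{Mah} as $n$ grows.

\subsection{Our Techniques}
Caragiannis et al.~\cite{CKM} show that if EF1 fails, then moving one good increases the Nash social welfare. We prove a stability version. If the best such increase is tiny, then the move either changes almost nothing, or multiplies two agents' values by almost exactly $(k+1)/k$ and $k/(k+1)$ for an integer $k$. We superimpose copies of the instance that are rescaled by these factors, and show that polynomially many copies suffice. In the superimposed problem, a violation of either EF1 or PO gives a Pareto improvement. This reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:path}.

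To prove Theorem~\ref{thm:path}, we view the Pareto frontier as the graph of a function and magnify it repeatedly around a random point. If it is visibly nonconvex along some segment, we remove one objective and recurse. Otherwise we pass to a region on which it is flatter. These regions may become exponentially small, and the difficulty is to keep the dynamic program small.

Convexity resolves this difficulty. Suppose that two nearly optimal paths pass through the same vertex and have almost the same value of ``prefix minus suffix''. Exchanging their suffixes gives paths near their midpoint. Under a convex frontier this is possible only if the frontier is flat between the two paths. Different flat regions therefore use disjoint sets of such values, and a volume argument shows that a random region needs few states.

We borrow several ideas from other areas. Our regions are caps of a convex function, selected in the spirit of economic cap coverings~\cite{BL,ELR}. We separate them by random radii, as in padded decompositions~\cite{CKR}. The convexity test follows the argument of Hyers and Ulam~\cite{HU}.

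\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:ana} proves Theorems~\ref{thm:main} and~\ref{thm:path}. Section~\ref{sec:con} lists open questions. The appendices prove Corollary~\ref{cor:sp} and Proposition~\ref{prop:fpo}.

\section{Preliminaries}\label{sec:pre}
We write $[k]=\{1,\dots,k\}$ and $|\cdot|$ for the Euclidean norm. A vector \emph{dominates} another if it is at least as large in every coordinate and larger in some.

\paragraph{The fair division model}
There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a value $v_{ig}\ge0$ for good $g$, and $v_i(S)=\sum_{g\in S}v_{ig}$. An \emph{allocation} is a partition $\bx=(\bx_i)_{i\in[n]}$ of $M$. Let $P(\bx)=\prod_iv_i(\bx_i)$, and let $P^*$ be its maximum. The Nash social welfare of $\bx$ is $P(\bx)^{1/n}$.

\paragraph{Fairness and efficiency notions}
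Agent $i$ \emph{strongly envies} $j$ if $\bx_j\ne\emptyset$ and $v_i(\bx_j\setminus\{g\})>v_i(\bx_i)$ for all $g\in\bx_j$. An allocation is EF1 if there is no strong envy. It is PO if its vector of values is not dominated by that of another allocation. It is fPO if this remains true when the other allocation may split goods.

A bipartite matching computation decides whether $P^*>0$. If $P^*=0$, the welfare guarantee is void, and Theorem~\ref{thm:main} follows from the polynomial-time algorithm for EF1 and fPO with fixed $n$~\cite[Theorem~1.1]{Mah}. We thus assume $P^*>0$ and $m\ge n\ge2$.

\paragraph{Paths}
In the setting of Theorem~\ref{thm:path}, a \emph{path} goes from the source to the sink, and a \emph{prefix} goes from the source to any vertex. The sum of the arc vectors of $x$ is $u(x)$. A path $y$ dominates $x$ if $u(y)$ dominates $u(x)$, and $x$ is Pareto optimal if no path dominates it. We put $d=D-1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

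\paragraph{Convex bodies}
A \emph{frame} of a full-dimensional polytope $K\subset\R^d$ is an affine coordinate system in which $K$ lies in the unit ball and contains a concentric ball of radius $\Omega(1)$. A frame can be computed in polynomial time by L\"owner--John rounding~\cite[Section~4.6]{GLS}. We fix one for each polytope. Let $\|\cdot\|_K$ be the Euclidean norm of the frame, and let $tK$ be $K$ scaled by $t$ about the center of the frame. The following facts are elementary, for $0<t<t'\le1$.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item The set $t'K$ contains the $\Omega(t'-t)$-neighborhood of $tK$.
\item A convex function with absolute value $O(1)$ on $t'K$ is $O(1/(t'-t))$-Lipschitz on $tK$.
\item If an affine function is nonnegative on $K$ and at most $a$ at some point of $tK$, then it is $O(a/(1-t))$ on $K$.
\item If $K'\subseteq K$, then $\|z\|_K=O(\|z\|_{K'})$ for all $z$.
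\end{enumerate}
For a convex function $\phi$ on $K$, call a point $r$ \emph{$a$-smooth} if, whenever $\|z\|_K\le a$, we have $r\pm z\in K$ and $\phi(r+z)+\phi(r-z)-2\phi(r)\le a^{3/2}$.

\begin{lemma}\label{lem:smooth}
If $|\phi|=O(1)$ and $a$ is small enough, the points of $K$ that are not $a$-smooth have volume $O(a^{1/4})\vol K$.
\end{lemma}
\begin{proof}
Work in the frame and let $b=a^{1/4}$. The part of $K$ outside $(1-2b)K$ has volume $O(b)$, and $\phi$ is $O(1/b)$-Lipschitz on $(1-b)K$. Let $z$ be $da$ times a coordinate vector. The second difference $\phi(r+z)+\phi(r-z)-2\phi(r)$ is nonnegative. Its integral along a chord of $(1-2b)K$ parallel to $z$ telescopes to $O(a^2/b)$. By Markov's inequality, it exceeds $a^{3/2}$ only on a set of volume $O(a^{1/4})$. Finally, the second difference is even and convex in $z$, and the convex hull of the $2d$ vectors $\pm z$ contains the ball of radius $a$.
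\end{proof}

\section{Our Algorithms}\label{sec:alg}
\paragraph{Main algorithm}
Set
\[
R=21m^3,\qquad \kappa=\frac1{12R},\qquad J=20n^2,\qquad \tau=\varepsilon(nm)^{-J},\qquad \eta=\tau^3 .
\]
Algorithm~\ref{alg:main} first finds an allocation $\bx^0$ with $P(\bx^0)\ge P^*/(1+\eta)$. This is the usual FPTAS: add the goods one at a time, and keep one partial allocation in each box of a geometric grid of ratio $1+\eta/(2nm)$, treating zero as a separate value. Let $c^0=(v_i(\bx^0_i))_i$.

Let $t_j$ be the value of agent $j$ for all goods except her $n-1$ most valuable ones. For a positive vector $c\in\R^n$, agents $i\ne j$, and $k\in[m-1]$, the \emph{move} $(i,j,k)$ multiplies $c_i$ by $(k+1)/k$ and $c_j$ by $k/(k+1)$. Its \emph{units} are $c_i/k$ for agent $i$ and $c_j/(k+1)$ for agent $j$. The move is \emph{admissible} at $c$ if
\begin{itemize}[itemsep=0pt]
\item $c_j\ge t_j/(3n)$, and
\item there is a \emph{witness set} of $k$ goods, each of which both $i$ and $j$ value within a factor $1+\tau$ of their respective units.
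\end{itemize}
Let $\mathcal C$ be the set of vectors reachable from $c^0$ by admissible moves. Lemma~\ref{lem:orbit} shows that it has polynomial size. For $c\in\mathcal C$ and an allocation $\bx$, define
\[
z_i(c,\bx)=\frac{v_i(\bx_i)}{c_i},\qquad o_i(c,\bx)=\sum_{j\in[n]}(z_j-1)+\kappa(z_i-1).
\]
Moves preserve the product of the coordinates of $c$, so
\begin{equation}\label{eq:prod}
\textstyle\prod_iz_i(c,\bx)=P(\bx)/P(\bx^0)\le1+\eta .
\end{equation}

We represent pairs $(c,\bx)$ by paths. The first arc chooses $c$, and the following layers assign the goods one at a time. We omit the assignment of $g$ to $i$ if $v_{ig}>2c_i$. A vertex records $c$, the layer, and the current vector $z$, computed with each $v_{ig}/c_i$ rounded down to a multiple of $\tau/m$. A vertex of the last layer is joined to the sink if its record is within $2\tau$ of $\one$ in every coordinate. The resulting family $\mathcal F$ of pairs satisfies
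\begin{equation}\label{eq:window}
\|z-\one\|_\infty\le\tau\ \Longrightarrow\ (c,\bx)\in\mathcal F\ \Longrightarrow\ \|z-\one\|_\infty\le3\tau .
\end{equation}
Each arc carries its \emph{exact} contribution to $o/4$, which lies in $[0,1]^n$. The constant term of $o$ is irrelevant.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\bx^0$, and compute $\mathcal C$ by breadth-first search from $c^0$.
\State Build the digraph $G$ that represents $\mathcal F$.
\State $(c,\bx)\gets\textit{FindPath}(G,(c^0,\bx^0),\eta/4)$
\State \Return $\bx$
\end{algorithmic}
\end{algorithm}

\paragraph{Coordinates for the \textit{FindPath} algorithm}
The rest of this section describes \textit{FindPath}, the algorithm of Theorem~\ref{thm:path}. For $D=1$ it computes a longest path, so let $d\ge1$. Let $L$ be the input length, and let $q$ exceed the number of vertices by one. If $y$ dominates $x$, then $\|u(y)-u(x)\|_1\ge2^{-L}$. In statements about \textit{FindPath}, ``polynomial'' means polynomial in $L$ and $1/\delta$.

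We use a large constant $H$, fixed in Lemma~\ref{lem:model}, and the parameters
\[
\beta=\frac1{CL},\qquad \mu=\beta^6,\qquad s=\beta^8,\qquad\theta=\beta^{20},\qquad B=\theta^{-4}.
\]
The integer $C$ depends only on $d$. It is chosen last and sufficiently large, and hidden constants do not depend on it.

\begin{lemma}\label{lem:normal}
In polynomial time we can find affine coordinates $(p,h)\in\R^d\times\R$ on $\R^D$, called \emph{position} and \emph{height}, in which the arc vectors have polynomial norm and the following hold for $K_0=[-1,1]^d$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A known path has $(p,h)=(0,0)$, and all paths with $p\in K_0$ have $h\le1$.
\item If $y$ dominates $x$, then $h(y)-h(x)\ge\max\{B|p(y)-p(x)|,\,2^{-L}\}$.
\item If $p(x)\in K_0$ and $h(x)\ge-H$, then $u(x)\ge u(x^0)-\delta\one$, and every $y$ that dominates $x$ has $|p(y)-p(x)|=O(1/B)$.
\end{enumerate}
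\end{lemma}
\begin{proof}
Translate so that $u(x^0)=0$. All paths then lie in $[-2q,2q]^D$. Let $A=12Dq/\delta^2$ and
\[
\textstyle\Phi(u)=\sum_i\bigl(u_i-A\min\{u_i,0\}^2\bigr).
\]
The partial derivatives of $\Phi$ are at least $1$, and on this cube they are at most $W=1+4Aq$. Let $\Phi^*\ge0$ be the maximum of $\Phi$ over paths. For an inverse-polynomial $\xi\le1/2$, dynamic programming over rounded vectors finds a path $x^1$ with $\Phi(u(x^1))\ge\Phi^*-\xi$. The choice of $A$ gives $u(x^1)\ge-(\delta/2)\one$.

Let $w=\nabla\Phi(u(x^1))$. For $\Delta=u-u(x^1)$, define
\[
p=(\Delta_1,\dots,\Delta_d)/(2B\xi),\qquad h=\langle w,\Delta\rangle/(2\xi).
\]
Part (b) follows from $w\ge\one$. If $p\in K_0$ and $|h|\le H$, then $|\Delta|=O(WB\xi)$. Choose $\xi$ so small that this implies $|\Delta|\le\delta/2$ and $A|\Delta|^2<\xi$. At such points,
\[
\Phi(u)\ge\Phi(u(x^1))+\langle w,\Delta\rangle-A|\Delta|^2>\Phi^*+2\xi(h-1).
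\]
Since $\Phi$ increases with $h$ for fixed $p$, this proves (a). The first claim of (c) follows from $|\Delta|\le\delta/2$. The second follows from $\|u(y)-u(x)\|_1\le\Phi^*-\Phi(u(x))=O(\xi)$.
\end{proof}

We put the constant term of $(p,h)$ on a new first arc, so that $p$ and $h$ are sums over arcs.

\paragraph{Cells and sketches}
A \emph{cell} of depth $t\le L$ is a triple $X=(K,\ell,\gamma)$. Here $K\subseteq K_0$ is a polytope, $\ell$ is an affine function of the position, and $\gamma=s^t$. The \emph{relative height} in $X$ is $\hh=(h-\ell(p))/\gamma$. We require three invariants.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item Every path with $p\in K$ has $\hh\le2$.
\item A known path has $p\in\frac12K$ and $\hh\ge-1$.
\item $K$ contains a Euclidean ball of radius $\gamma$, and $|\nabla\ell|=O(t/\beta)$.
\end{enumerate}
By (I3), $\|z\|_K\le|z|/\gamma$ and $|\nabla\ell|\le B/2$. The \emph{root} cell is $(K_0,0,1)$.

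Within a cell, positions are measured by $\|\cdot\|_K$. The \emph{distance} between two prefixes is the larger of the distance between their positions and the absolute difference of their relative heights. Write $K^j=(1-j\beta)K$. A path is
\begin{itemize}[itemsep=0pt]
\item \emph{core} if $p\in K^2$ and $\hh\ge-H$;
\item \emph{relevant} if $p\in K^1$ and $\hh\ge-2H$.
\end{itemize}

A \emph{sketch} of $X$ is an acyclic digraph whose vertices, called \emph{states}, are prefixes, and whose arcs are labeled by arcs of $G$. A \emph{route} is a walk in the sketch that starts at the empty prefix. Its labels spell a prefix in $G$. States that are paths are called \emph{terminal}. We require the following.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item States ending at the same vertex of $G$ are at distance more than $\theta^3/q$. If an arc labeled $e$ leads from $\sigma$ to $\sigma'$, then $\sigma e$ and $\sigma'$ end at the same vertex and are within distance $\theta^3/q$.
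\item Every core path is spelled by a route. Every state is spelled by a route ending at that state.
\item Every state is a prefix of a relevant path.
\end{enumerate}
By (S1), the prefix spelled by a route is within $\theta^3$ of the last state of the route.

\paragraph{Ridges and convex models}
Fix a cell and a sketch. A point $(z,c)$ is \emph{$\rho$-clear} if every terminal state with $\|p-z\|_K\le\rho$ has $\hh\le c$. A \emph{ridge} consists of a terminal state $x$ and two $\theta$-clear points $(z_1,c_1),(z_2,c_2)\in K^{5/2}\times[-H,4]$ such that, for some $\alpha\in[0,1]$,
\[
p(x)=(1-\alpha)z_1+\alpha z_2,\qquad\hh(x)\ge(1-\alpha)c_1+\alpha c_2+\theta .
\]
A \emph{convex model} is a piecewise affine convex function $f:K^5\to[-H+1,3]$ with polynomially many pieces that is $O(1/\beta)$-Lipschitz and has two further properties.
\begin{enumerate}[label=(M\arabic*),itemsep=0pt]
\item Every path with $p\in K^6$ has $\hh\le f(p)+O(\theta/\beta)$.
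\item For each $z\in K^6$, some terminal state has $\|p-z\|_K=O(\theta)$ and $\hh\ge f(z)-O(\theta/\beta)$.
\end{enumerate}

\begin{lemma}\label{lem:model}
Given a sketch of polynomial size, we can find a ridge or a convex model in polynomial time.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of the points of $K^3$ on the grid of spacing $\theta$ in the frame. Its convex hull contains $K^4$. For $z\in\Gamma$, let $F(z)$ be the least multiple of $\theta$ that is at least $-H$ and makes $(z,F(z))$ a $2^d\theta$-clear point. By (I1), $F\le3$. Let $f$ be the lower convex envelope of $F$. By (F2), it is $O(1/\beta)$-Lipschitz on $K^5$.

Suppose that a terminal state $x$ has $p(x)\in K^4$ and $\hh(x)>f(p(x))+d\theta$. We find a ridge as follows. Let $(z,c)$ lie on the segment between two $\rho$-clear points, where $\rho\ge2\theta$. If $(z,c+\theta)$ is not $\rho/2$-clear, take a terminal state $y$ that shows this. Translating both endpoints by $(p(y)-z,0)$ leaves them $\rho/2$-clear and gives a ridge. Now $(p(x),f(p(x)))$ is a convex combination of $d+1$ points $(z,F(z))$. Combine them one at a time. Unless a ridge appears, the $k$th partial combination, raised by $k\theta$, is $2^{d-k}\theta$-clear. For $k=d$ this contradicts the choice of $x$.

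Suppose instead that there is no such $x$. Every core path is within $\theta^3$ of a terminal state, and every other path with $p\in K^6$ has $\hh<-H\le f(p)$. This gives (M1). By (I2), $f(z_0)\ge-2$ for some $z_0\in\frac12K$. There is a constant $a\in(0,1]$, independent of $H$, such that $z_0+a(z_0-z)\in\frac34K$ for all $z\in K$. Convexity and $f\le3$ then give $f\ge-7/a$. We fix an integer $H\ge7/a+1$. Then $F(z)\ge f(z)\ge-H+1$ for all $z\in\Gamma$. By the minimality of $F(z)$, some terminal state within $2^d\theta$ of $z$ has $\hh\ge f(z)-\theta$. This gives (M2).
\end{proof}

\paragraph{Children of a cell}
Suppose that $X$ has a convex model $f$, and let $Z=K^7$. For a slope $w\in\R^d$, let $\ell_w$ be the largest affine function of slope $w$ that is at most $f$ on $Z$. Define the \emph{cap} of $w$ and an associated norm on slopes by
\[
Q(w)=\{z\in Z: f(z)\le\ell_w(z)+s\},\qquad |y|_w=\frac1s\max_{z,z'\in Q(w)}\langle y,z-z'\rangle .
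\]
Call $w$ \emph{thick} if it is the slope of a full-dimensional piece of $f$ on $Z$ and $Q(w)$ contains a $\|\cdot\|_K$-ball of radius $s$. Scan the thick slopes in a fixed order, and select $w$ if $|w-w_i|_{w_i}>1/10$ for every previously selected $w_i$. Each selected slope $w_i$ gives a \emph{child}
\[
X_i=(Q_i,\ \ell+\gamma\ell_{w_i},\ s\gamma),\qquad Q_i=Q(w_i).
\]
Draw independent radii $\rho_i$ uniformly from the multiples of $\mu$ in $[1/5,2/5]$. The \emph{class} of an arbitrary slope $w$ is the least $i$ with $|w-w_i|_{w_i}\le\rho_i$, if there is one. Every thick slope has a class. We write $\bar f=\ell+\gamma f$ for the model expressed in absolute height.

\begin{lemma}\label{lem:child}
Let $X'=(K',\ell',s\gamma)$ be a child of $X$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $X'$ is a cell, and its core paths are core paths of $X$.
\item A sketch of $X'$ can be computed in polynomial time from a sketch of $X$ of polynomial size. A sketch of the root can be computed in polynomial time.
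\item If $X'$ has a convex model $f'$, then $|\bar f-\bar f'|\le s^2\gamma$ on $(K')^7$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F4) and thickness, $\|z\|_K=O(\|z\|_{K'})$ and $\|z\|_{K'}\le\|z\|_K/s$. The slope that defines $X'$ has norm $O(1/\beta)$ in the frame of $K$.

(a) Property (M1) gives (I1), and (M2) at the center of $K'$ gives (I2). The polytope $K'$ contains a translate of $sK$, and $|\nabla\ell'-\nabla\ell|=O(1/\beta)$, so (I3) holds. In $X$, a core path of $X'$ has relative height at least $f(p)-(H+1)s\ge-H$.

(b) Distances in $X$ are at most $O(1/\beta)$ times those in $X'$. Distances in $X'$ are at most $O(1/(s\beta))$ times those in $X$. Process the vertices of $G$ in topological order, starting from the empty prefix. The candidates at a vertex are the extensions of earlier states by one arc. Discard a candidate unless it is within distance $1$, measured in $X$, of a state of $X$ at that vertex. Take as states a maximal set of remaining candidates at mutual distance more than $\theta^3/q$ in $X'$. Direct the arc of each remaining candidate to a nearest state.

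By a packing bound, each state of $X$ accounts for polynomially many new states. By (a), each prefix of a core path of $X'$ is within $\theta^3$ of a state of $X$. By induction along that path, its candidate is within $\theta^3$ of the true prefix in $X'$, so it is never discarded. Finally, keep only the states from which one can reach a terminal state within $\theta^3$ of the region that defines core paths. Such a state, followed by the labels of the remaining arcs, is a path within $2\theta^3$ of that region. This path is relevant, so (S1)--(S3) hold. For the root we omit the discarding step, and the packing bound applies because the arc vectors have polynomial norm.

(c) Both $f$ and $(\bar f'-\ell)/\gamma$ are $O(1/\beta)$-Lipschitz on $(K')^6$ with respect to $\|\cdot\|_K$. For $z\in(K')^7$, apply (M2) in either cell. The resulting path has its position in $(K')^6$, because $\theta/s\ll\beta$. Applying (M1) in the other cell gives $|\bar f(z)-\bar f'(z)|=O(\theta/\beta)\gamma\le s^2\gamma$.
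\end{proof}

\paragraph{The \textit{Reduce} algorithm}
Suppose that we have a ridge, with the notation above. The lower endpoint is $\theta$-clear and lies below $x$, so $\|z_1-z_2\|_K>\theta$. Let $\lambda$ be the affine function with $\lambda(z_1)=c_1$ and $\lambda(z_2)=c_2$ that is constant in the directions orthogonal to $z_2-z_1$ in the frame. Its slope is $O(1/\theta)$. Let $Y$ be the solid right cylinder of radius $\theta$ with axis $[z_1,z_2]$.

Choose rational affine functions $\pi_1,\dots,\pi_d$ with sum zero such that $\max_i|\pi_i(z)|$ is within a constant factor of the distance from $z$ to the line through $z_1$ and $z_2$. For example, take $d-1$ transverse coordinates and minus their sum. Define $d=D-1$ objectives by
\[
\omega_i=\hh-\lambda(p)+\theta^{-2}\pi_i(p)\qquad(i\in[d]).
\]
Join the terminal states with $p\in Y$ to a new sink. Give an arc of the sketch from $\sigma$ to $\sigma'$ with label $e$ the vector $\omega(\sigma e)-\omega(\sigma')$. Give the arc from a terminal state $\sigma$ to the sink the vector $\omega(\sigma)$. Along a route to the sink, these vectors sum to the value of $\omega$ at the spelled path. They have norm $O(\theta^{-2})$.

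\textit{Reduce} scales the vectors into $[-1,1]^d$ and calls \textit{FindPath} on this digraph. The initial path is the route of $x$, and the permitted loss is $\theta/2$ before scaling. It returns the path of $G$ spelled by the answer.

Algorithm~\ref{alg:find} combines these steps. The polynomial cutoff $\Lambda$ is specified in Section~\ref{sec:ter}.

\begin{algorithm}[ht]
\caption{\textit{FindPath}$(G,x^0,\delta)$ for $D\ge2$}\label{alg:find}
\begin{algorithmic}[1]
\State Compute the coordinates of Lemma~\ref{lem:normal}.
\State Draw $r\in K_0$ uniformly at random, and let $X$ be the root.\label{line:start}
\While{$X$ has depth less than $L$}
\State Compute a sketch of $X$. If it has more than $\Lambda$ states, restart from line~\ref{line:start}.
\State Find a ridge or a convex model $f$ by Lemma~\ref{lem:model}.
\State If a ridge is found, \Return the output of \textit{Reduce}.
\State Compute the children $X_i$ and draw their radii.
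\If{$r\in Z$ and the slope of the first piece of $f|_Z$ containing $r$ has a class $i$}
\State $X\gets X_i$
\Else
\State Restart from line~\ref{line:start}.
\EndIf
\EndWhile
\State \Return the path given by (I2) for $X$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Our Algorithms}\label{sec:ana}
Section~\ref{sec:cor} shows that every output is correct, whatever the random choices. Section~\ref{sec:ter} bounds the expected running time. Both analyses of \textit{FindPath} use induction on $D$.

\subsection{Correctness}\label{sec:cor}
\begin{theorem}[Correctness of Algorithm~\ref{alg:find}]\label{thm:corfind}
Every path $x$ returned by FindPath is Pareto optimal and satisfies $u(x)\ge u(x^0)-\delta\one$.
\end{theorem}

We first show that a core path can be dominated only by a nearby path.

\begin{lemma}\label{lem:local}
Let $x$ be a core path of a cell $(K,\ell,\gamma)$ descended from the root, and let $y$ dominate $x$. Write $\Delta p=p(y)-p(x)$, and similarly $\Delta h$ and $\Delta\hh$. Then
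\[
\Delta h=O(\gamma),\qquad\|\Delta p\|_K=O(1/B),\qquad\Delta\hh\ge(B/2)\|\Delta p\|_K,\qquad\Delta\hh>0 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:normal}(b) and $|\nabla\ell|\le B/2$ give $\gamma\Delta\hh\ge\Delta h/2\ge B|\Delta p|/2$. This proves the last two claims. If $p(y)\in K$, then $\Delta\hh\le H+2$ by (I1). Hence $\Delta h=O(\gamma)$ and $|\Delta p|=O(\gamma/B)$, which proves the first two.

We show $p(y)\in K$ by induction on the depth. At the root this follows from Lemma~\ref{lem:normal}(c). Otherwise, $x$ is core in the parent, so $|\Delta p|=O(\gamma/(sB))$ by induction. Thus $\|\Delta p\|_K=O(1/(sB))\ll\beta$. As $p(x)\in K^2$, (F1) gives $p(y)\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corfind}]
By Lemmas~\ref{lem:normal}(c) and~\ref{lem:child}(a), it suffices to show that the output is a Pareto optimal core path of the last cell. At depth $L$, the path from (I2) is core. A path dominating it would give $2^{-L}\le\Delta h=O(s^L)$, which is false.

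Now let $x'$ be returned by \textit{Reduce}. The path $x$ of the ridge has $\omega(x)\ge\theta\one$, so $\omega(x')\ge(\theta/2)\one$ by induction. Averaging the coordinates gives
\begin{equation}\label{eq:above}
\hh(x')\ge\lambda(p(x'))+\theta/2 .
\end{equation}
The position of $x'$ is within $\theta^3$ of $Y$, so $\lambda(p(x'))\ge-H-O(\theta^2)$. Hence $x'$ is core. Also $\hh(x')-\lambda(p(x'))=O(1)$, so $\pi_i(p(x'))\ge-O(\theta^2)$ for all $i$. Since the $\pi_i$ sum to zero, $p(x')$ is within $O(\theta^2)$ of the axis of $Y$.

Suppose that the projection of $p(x')$ to the line of the axis is within $\theta^{5/2}$ of an endpoint $z_j$. Then the terminal state of the route of $x'$ has its position within $\theta$ of $z_j$. Since $(z_j,c_j)$ is $\theta$-clear,
\[
\hh(x')\le c_j+\theta^3\le\lambda(p(x'))+O(\theta^{3/2}),
\]
contrary to~\eqref{eq:above}. So $Y$ contains the ball of radius $2\theta^3$ about $p(x')$.

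Suppose that $y$ dominates $x'$ in $G$. By Lemma~\ref{lem:local}, $y$ is core and $\|\Delta p\|_K\le\theta^3$. Therefore $y$ is spelled by a route whose terminal state has its position in $Y$. Moreover,
\[
\omega_i(y)-\omega_i(x')\ge\Delta\hh-O(\theta^{-2})\|\Delta p\|_K>0\qquad\text{for all }i.
\]
This contradicts the Pareto optimality of the answer to the recursive call.
\end{proof}

We turn to the main algorithm, starting with the stability lemma.

\begin{lemma}\label{lem:transfer}
Let $P(\bx)>0$, and suppose that $i$ strongly envies $j$. For $g\in\bx_j$, put $a_g=v_{jg}/v_j(\bx_j)$ and $b_g=v_{ig}/v_i(\bx_i)$. Let $\bar g$ maximize $(1+b_g)(1-a_g)$, and let the maximum be $1+\nu$. Then $\nu>0$, and some $g^*\in\bx_j$ satisfies $\sum_{g\ne g^*}b_g\le1+2m\nu$.

If also $\nu\le1/(100m^3)$, then there is a set $T\subset\bx_j$ of some size $k\ge1$ such that
\begin{equation}\label{eq:unif}
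|a_g-\tfrac1{k+1}|\le R\nu\quad\text{and}\quad|b_g-\tfrac1k|\le R\nu
\end{equation}
for all $g\in T$. In this case, $\bar g$ satisfies either~\eqref{eq:unif} or $a_{\bar g},b_{\bar g}\le R\nu$.
\end{lemma}
\begin{proof}
Let $g^*$ maximize $a_g$, and put $a^*=a_{g^*}\ge1/m$. All sums below are over $g\in\bx_j\setminus\{g^*\}$. For these goods, $a_g\le1/2$ and $b_g\le(a_g+\nu)/(1-a_g)$. We have $\sum a_g=1-a^*$, so $\sum a_g/(1-a_g)\le1$. Strong envy gives $\sum b_g>1$. Hence $\nu>0$ and $\sum b_g\le1+2m\nu$.

Let $\nu\le1/(100m^3)$. Then $a^*<1$, since otherwise $\sum b_g\le m\nu<1$. Thus
\[
\sum\Bigl(\frac{a_g}{1-a^*}-\frac{a_g}{1-a_g}\Bigr)+\sum\Bigl(\frac{a_g+\nu}{1-a_g}-b_g\Bigr)=1+\sum\frac{\nu}{1-a_g}-\sum b_g<2m\nu .
\]
Every term on the left is nonnegative. It follows that, for $g\ne g^*$,
\[
a_g(a^*-a_g)\le2m\nu(1-a^*)\qquad\text{and}\qquad\Bigl|b_g-\frac{a_g}{1-a_g}\Bigr|\le2m\nu .
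\]

Let $T=\{g\ne g^*:a_g\ge a^*/2\}$ and $k=|T|$. Goods in $T$ have $a^*-a_g\le4m^2\nu$. The other goods $g\ne g^*$ have $a_g\le4m^2\nu(1-a^*)$, and hence $b_g\le2(a_g+\nu)\le R\nu$. They cannot sum to $1-a^*$, so $k\ge1$. Summing over $\bx_j$ gives $|(k+1)a^*-1|\le4m^3\nu$. Therefore $|a_g-1/(k+1)|\le4m^3\nu$ on $T\cup\{g^*\}$.

These values of $a_g$ are at most $0.54$, and on $[0,0.54]$ the function $a/(1-a)$ is $5$-Lipschitz. This gives~\eqref{eq:unif} on $T$. If $\bar g=g^*$, then $0\le b_{\bar g}-a^*/(1-a^*)\le3\nu$, so~\eqref{eq:unif} holds for $\bar g$ as well.
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:cormain}
The output $\bx$ is EF1 and PO, and $P(\bx)\ge(1-\varepsilon)^nP^*$.
\end{theorem}
\begin{proof}
Let $(c,\bx)$ be the pair returned by \textit{FindPath}, and let $z=z(c,\bx)$. Since $o(c^0,\bx^0)=0$, we have $o(c,\bx)\ge-\eta\one$. No pair in $\mathcal F$ dominates $(c,\bx)$ with respect to $o$.

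\emph{Nash social welfare.} Put $\Sigma=\sum_i(z_i-1)$ and $\zeta=\|z-\one\|_\infty\le3\tau$. By~\eqref{eq:prod} and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we have $\Sigma\le\eta+n\zeta^2$. From $o_i\ge-\eta$ we get $1-z_i\le(2\eta+n\zeta^2)/\kappa$. Using also $z_i-1=\Sigma+\sum_{j\ne i}(1-z_j)$, we obtain $\zeta\le n(2\eta+n\zeta^2)/\kappa$. Since $n^2\zeta/\kappa\le1/2$, this yields $\zeta\le4n\eta/\kappa\le\tau^2$. Hence
\begin{equation}\label{eq:near}
P^*/P(\bx)\le(1+\eta)(1-\tau^2)^{-n}\le1+3n\tau^2,
\end{equation}
which implies the welfare bound.

\emph{Pareto optimality.} Suppose that $\by$ Pareto dominates $\bx$. Then $z(c,\by)\ge(1-\tau^2)\one$, and~\eqref{eq:prod} forces $z(c,\by)\le(1+\tau)\one$. So $(c,\by)\in\mathcal F$ by~\eqref{eq:window}. This pair dominates $(c,\bx)$, a contradiction.

\emph{EF1.} By~\eqref{eq:near}, every application of Lemma~\ref{lem:transfer} to $\bx$ has $\nu\le3n\tau^2$. Its first part shows that each agent $j$ values every other nonempty bundle, after one good is removed, at most $2v_j(\bx_j)$. Therefore $t_j\le2nv_j(\bx_j)\le3nc_j$ for all $j$.

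Suppose that $i$ strongly envies $j$, and take $\nu,\bar g,T,k$ from Lemma~\ref{lem:transfer}. By~\eqref{eq:unif}, $\zeta\le\tau^2$, and $mR\nu\le\tau/4$, the set $T$ is a witness set for the move $(i,j,k)$ at $c$. So this move is admissible. Let $\bx'$ be obtained by giving $\bar g$ to $i$. Let $c'\in\mathcal C$ be the result of the move if $\bar g$ satisfies~\eqref{eq:unif}, and let $c'=c$ otherwise.

In both cases, $z'=z(c',\bx')$ differs from $z$ only in the coordinates $z'_i=(1+e_i)z_i$ and $z'_j=(1+e_j)z_j$, where
\[
|e_i|,|e_j|\le2R\nu\qquad\text{and}\qquad(1+e_i)(1+e_j)=1+\nu .
\]
Thus $\|z'-z\|_\infty\le3R\nu$, and $(c',\bx')\in\mathcal F$ by~\eqref{eq:window}. Furthermore,
\[
\textstyle\sum_l(z'_l-z_l)=z_ie_i+z_je_j\ge\nu-4R^2\nu^2-4R\nu\tau^2\ge\nu/2 .
\]
Every objective therefore increases by at least $\nu/2-3R\kappa\nu=\nu/4>0$, a contradiction.
\end{proof}

\subsection{Termination}\label{sec:ter}
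\begin{theorem}[Running time bound for Algorithm~\ref{alg:find}]\label{thm:time}
For a suitable polynomial $\Lambda$, FindPath runs in expected polynomial time.
\end{theorem}

Consider the whole random tree of cells, obtained by expanding every child with no cutoff on the sketches. Its leaves are the cells of depth $L$, the cells in which a ridge is found, and the cells without children. The tree is independent of $r$, and an attempt of the algorithm follows one branch.

Let $X$ have a convex model $f$. Call $w$ an \emph{$a$-slope} at $z\in Z$ if $f(z)-\ell_w(z)\le a$. Every subgradient at $z$ is a $0$-slope. We say that $r\in Z$ is \emph{assigned} to the child $X_i$ if all $\mu s$-slopes at $r$ have class $i$. In that case the algorithm moves from $X$ to $X_i$. We will use the implication
\begin{equation}\label{eq:incap}
w\text{ is a $\mu s$-slope at $r$ and }|w-w_i|_{w_i}\le\tfrac12\quad\Longrightarrow\quad r\in Q_i .
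\end{equation}
To see this, let $\ell_{w_i}$ touch $f$ at $z_0\in Z$. If $r\notin Q_i$, some $z\in[z_0,r]$ has $f(z)-\ell_{w_i}(z)=s$. Then $f-\ell_w$ increases by at least $s/2$ from $z_0$ to $z$. It is convex and nonnegative, so it is at least $s/2>\mu s$ at $r$, a contradiction.

A point $r\in K_0$ \emph{reaches} a cell if it is assigned to the next cell at every step from the root to that cell. By~\eqref{eq:incap}, $r$ then lies in the polytope of the cell. A cell is \emph{live} if some point reaches it. We show that the live cells of one depth overlap very little, beginning with siblings.

\begin{lemma}\label{lem:overlap}
For the children of one cell, each point lies in $O(1)$ of the sets $\frac12Q_i$. In particular, $\sum_i\vol Q_i=O(\vol K)$.
\end{lemma}
\begin{proof}
Let $z\in\frac12Q_i\cap\frac12Q_j$. The affine function $\ell_{w_j}-\ell_{w_i}$ is at most $s$ on $Q_i$ and at least $-s$ at $z$. By (F3), its absolute value is $O(s)$ on $Q_i$. Hence $|w_i-w_j|_{w_i}=O(1)$ and $f-\ell_{w_j}=O(s)$ on $Q_i$. By convexity, $Q_i$ lies in an $O(1)$-fold dilation of $Q_j$ about a point where $\ell_{w_j}$ touches $f$. So $|\cdot|_{w_i}=O(|\cdot|_{w_j})$, and the same holds with $i$ and $j$ exchanged.

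The slopes in question thus have equivalent norms. In any one of these norms, their mutual distances are $O(1)$, and they are $\Omega(1)$ by the selection rule. There are $O(1)$ such slopes.
\end{proof}

For a cell $X$ with polytope $K$ and a vertex $v$ of $G$, define $E_v(X)\subset\R^d$ as follows. For every relevant path through $v$, let $a$ and $b$ be the positions of its parts before and after $v$. Then $E_v(X)$ is the union of the $\|\cdot\|_K$-balls of radius $\theta$ about the points $a-b$.

\begin{lemma}\label{lem:separate}
Let $X'$ and $X''$ be live cells of the same depth with different parents, and let $K'$ and $K''$ be their polytopes. Then $(K')^1\cap(K'')^1=\emptyset$, and $E_v(X')\cap E_v(X'')=\emptyset$ for every $v$.
\end{lemma}
\begin{proof}
Let $X=(K,\ell,\gamma)$ be their last common ancestor, and let $f$ be its model. All heights below are relative to $X$. Both cells are at least two levels below $X$. Summing Lemma~\ref{lem:child}(c) along the branch shows that, on $K'$, the function $f$ is within $3s^2$ of the affine function of $X'$. The same holds on $K''$. In particular, the relevant paths of both cells satisfy $\hh\ge f(p)-O(s^2)$.

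We claim that no $z'\in(K')^1$ and $z''\in(K'')^1$ satisfy
\begin{equation}\label{eq:flat}
f(z')+f(z'')-2f\bigl(\tfrac{z'+z''}2\bigr)=O(s^2).
\end{equation}
Otherwise, a subgradient $w$ at the midpoint is an $O(s^2)$-slope at both $z'$ and $z''$. On $K'$, the nonnegative function $f-\ell_w$ is within $3s^2$ of an affine function. By (F3), it is at most $O(s^2/\beta)\le\mu s$ on all of $K'$, and likewise on $K''$. Take points that reach $X'$ and $X''$. Then $w$ is a $\mu s$-slope at both, although they are assigned to different children of $X$. This proves the claim, and the case $z'=z''$ gives the first statement.

Suppose that $E_v(X')$ meets $E_v(X'')$. By (F4), there are relevant paths $x'$ of $X'$ and $x''$ of $X''$ through $v$ with $\|(a'-b')-(a''-b'')\|_K=O(\theta)$. Exchange their parts after $v$. The two new paths have positions
\[
\frac{p(x')+p(x'')}2\pm\frac{(a'-b')-(a''-b'')}2 ,
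\]
which lie in $K^6$. The sum of their heights is $\hh(x')+\hh(x'')\ge f(p(x'))+f(p(x''))-O(s^2)$. By (M1), this sum is at most twice the value of $f$ at the midpoint, plus $O(\theta/\beta)$. So~\eqref{eq:flat} holds for $p(x')$ and $p(x'')$, a contradiction.
\end{proof}

Say that $r$ is \emph{lost} at $X$ if it reaches $X$, the cell $X$ has a convex model, and $r$ is assigned to no child.

\begin{lemma}\label{lem:lost}
A uniformly random $r\in K_0$ is lost with probability at most $1/10$.
\end{lemma}
\begin{proof}
Fix a cell $X$ with a convex model $f$. We bound the expected volume of the unassigned points of $K$, over the radii drawn at $X$. Set aside
\begin{itemize}[itemsep=0pt]
\item the points of $K\setminus Z$;
\item the points that are not $s$-smooth for $f$ on $Z$, where we use the frame of $K$;
\item for each $i$, the points of $Q_i$ that are not $\mu^{2/3}$-smooth for $(f-\ell_{w_i})/s$ on $Q_i$.
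\end{itemize}
By Lemmas~\ref{lem:smooth} and~\ref{lem:overlap}, their volume is $O(\beta+s^{1/4}+\mu^{1/6})\vol K=O(\beta)\vol K$.

Let $r$ be any other point, and let $w_0$ be the slope of a piece containing it. By smoothness, $f-\ell_{w_0}\le s^{3/2}$ on the ball of radius $s$ about $r$. So $w_0$ is thick and has a class. If $r$ is unassigned, there are therefore an index $i$ and two $\mu s$-slopes $w,w'$ at $r$ with
\[
|w-w_i|_{w_i}\le\rho_i<|w'-w_i|_{w_i}.
\]
By~\eqref{eq:incap}, $r\in Q_i$. For any two $\mu s$-slopes $y,y'$ at $r$ and any $z$ with $\|z\|_{Q_i}\le\mu^{2/3}$, smoothness gives
\[
\langle y-y',z\rangle\le f(r+z)+f(r-z)-2f(r)+2\mu s\le3\mu s .
\]
Thus $|y-y'|_{w_i}\le6\mu^{1/3}$. So $\rho_i$ lies within $6\mu^{1/3}$ of $|w_0-w_i|_{w_i}$, which has probability $O(\mu^{1/3})$. Sum over the $i$ with $r\in Q_i$, integrate over $r$, and apply Lemma~\ref{lem:overlap}. The expected unassigned volume is $O(\beta)\vol K$ in total.

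By Lemmas~\ref{lem:overlap} and~\ref{lem:separate}, the polytopes of the live cells of any one depth have total volume $O(1)$. Whether $X$ is live does not depend on the radii drawn at $X$. Summing over the depths, $r$ is lost with probability $O(\beta L)=O(1/C)$.
\end{proof}

\begin{lemma}\label{lem:size}
For every outcome of the tree, the expected total number of states in the sketches of the cells reached by $r$ is at most a fixed polynomial $\Lambda_0$.
\end{lemma}
\begin{proof}
Fix a cell $X$ with polytope $K$ and a vertex $v$. Using (S3), extend each state at $v$ to a relevant path. Suppose that two of these paths have values of $a-b$ within $2\theta$. Their prefixes then have positions at distance $O(1)$. Exchanging their parts after $v$ gives two paths with positions in $K$. These have $\hh\le2$ by (I1), while the original paths have $\hh\ge-2H$. So the relative heights of the two prefixes also differ by $O(1)$.

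By (S1), only polynomially many states lie within distance $O(1)$ of a given one. Take a maximal family of states whose values of $a-b$ are more than $2\theta$ apart. Their balls in $E_v(X)$ are disjoint. Hence the number of states at $v$ is at most a polynomial times $\vol E_v(X)/\vol K$.

The point $r$ reaches $X$ with probability at most $\vol K$. The expectation is therefore at most a polynomial times $\sum_v\sum_{X\text{ live}}\vol E_v(X)$. All the sets $E_v(X)$ lie in a cube of polynomial side length. For a fixed $v$ and a fixed depth, Lemma~\ref{lem:separate} shows that the live cells whose sets contain a given point are siblings. A cell has polynomially many children, so the sum is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\Lambda=10\Lambda_0$. By Lemmas~\ref{lem:lost} and~\ref{lem:size} and Markov's inequality, an attempt ends without a restart with probability at least $4/5$. Each attempt treats at most $L$ cells, and each of them takes polynomial time by Lemmas~\ref{lem:model} and~\ref{lem:child}. \textit{Reduce} is called at most once. Its instance has polynomial size, an inverse-polynomial permitted loss, and $D-1$ objectives. By induction, it takes expected polynomial time.

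It remains to consider precision. Since $K\subseteq K_0$ contains a ball of radius $\gamma$, its frame can be chosen with entries that are multiples of $\gamma$ divided by a constant. In this frame, the model $f$ is determined by grid points and values that are multiples of $\theta$. Passing to a child therefore adds polynomially many inequalities to $K$, and polynomially many bits to the description of $K$ and $\ell$. These increments do not depend on the earlier descriptions, so all encodings have polynomial length.

The tree has at most $2^{\mathrm{poly}}$ cells, and $r$ is used only in comparisons with their defining hyperplanes and those of their models. Thus $r$ can be drawn with polynomially many bits, at a loss of at most $1/10$ in the success probability.
\end{proof}

Theorems~\ref{thm:corfind} and~\ref{thm:time} prove Theorem~\ref{thm:path}. Finally, we bound the size of the instance built by the main algorithm.

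\begin{lemma}\label{lem:orbit}
$|\mathcal C|\le m^{2n(J+1)}$.
\end{lemma}
\begin{proof}
Fix $i\ne j$, and consider the admissible moves $(i,j,k)$ over all $k$ and all $c$. Call two of them \emph{far} if their units for $i$, or their units for $j$, differ by a factor of more than $(1+\tau)^2$. Far moves have disjoint witness sets. Each witness set has a positive value for $j$ of at least $c_j/3\ge t_j/(9n)$. Among disjoint witness sets, at most $n-1$ meet the $n-1$ most valuable goods of $j$, and at most $9n$ avoid them. So a maximal family of pairwise far moves has at most $10n$ members.

An agent belongs to fewer than $2n$ ordered pairs. Hence her units in all admissible moves fall into at most $J$ \emph{types}, where two units of one type differ by a factor of at most $(1+\tau)^4<1+m^{-J}$.

Call a number \emph{simple} if it is a ratio of two integers in $[m]$. Consider a sequence of admissible moves from $c^0$ to $c$. Let $y_1,\dots,y_l$ be the units of agent $i$ in the moves that involve her; if there are none, then $c_i=c^0_i$. Just before and just after each such move, her coordinate is its unit times an integer in $[m]$. So $y_1/c^0_i$, $c_i/y_l$, and all $y_{t+1}/y_t$ are simple.

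Suppose that a type is repeated, and take a repetition with the smallest gap. The gap is at most $J$, so the ratio of these two units is a ratio of integers in $[m^J]$. It is within a factor less than $1+m^{-J}$ of $1$, so it equals $1$. We may therefore delete the part of the sequence between them, together with one of the two. Repeating this leaves at most $J$ terms. Thus $c_i/c_i^0$ is a product of at most $J+1$ simple numbers, and it takes at most $m^{2(J+1)}$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $n$, the numbers $1/\tau$, $1/\eta$, and $|\mathcal C|$ are polynomial in $m$ and $1/\varepsilon$. The admissibility of a move is tested by counting goods. So Algorithm~\ref{alg:main} builds $G$ in polynomial time. The result now follows from Theorems~\ref{thm:path} and~\ref{thm:cormain}.
\end{proof}

\section{Conclusion}\label{sec:con}
For a fixed number of agents with additive valuations, the two exact guarantees of maximum Nash social welfare can be kept in a randomized FPTAS. Market algorithms cannot achieve this, because they return fPO allocations.

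Randomness enters only in \textit{FindPath}, and we do not know how to remove it. The exponents in our bounds are far from practical. It would be interesting to know whether a running time of the form $f(n,\varepsilon)$ times a fixed polynomial is possible.

\appendix
\section{Proof of Corollary~\ref{cor:sp}}
Compute an ordinary $(\varepsilon/3)$-Pareto set~\cite{PY,War}, where $\varepsilon<1$. It suffices to replace each member $x^0$, of cost vector $c$, by a Pareto optimal path of cost at most $(1+\varepsilon/3)c$.

Delete every arc whose $i$th cost exceeds $2c_i$ for some $i$. Multiply the $i$th cost by $-1/(2c_i)$ when $c_i>0$; when $c_i=0$, it vanishes on the remaining arcs. Apply Theorem~\ref{thm:path} with $\delta=\varepsilon/6$ to the layered digraph of walks that have fewer arcs than there are vertices. This gives an undominated walk of cost at most $(1+\varepsilon/3)c$. Removing its cycles increases no cost. A path of the original digraph that dominated the result would cost at most $2c$, and so would use no deleted arc. Hence the result is Pareto optimal.\qed

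\section{Proof of Proposition~\ref{prop:fpo}}
Let $V$ be large and let $\xi>0$ be small. There are $n-k$ large goods, each worth $V$ to everyone. Each agent $i$ also has $k$ associated small goods, worth $1+\xi$ to her and $1$ to the others. Giving one large good to each of $n-k$ agents, and $n$ small goods to each of the rest, shows that $P^*\ge V^{n-k}n^k$.

In an fPO allocation, an agent who holds a large good also holds all her associated small goods. Otherwise she could exchange a $1/V$ fraction of the large good for one of them, which benefits her and harms nobody. If exactly $k$ agents hold no large good, they therefore share at most $k^2$ small goods, and
\[
P(\bx)\le(V+2nk)^{n-k}\bigl((1+\xi)k\bigr)^k .
\]
If more than $k$ agents hold no large good, then $P(\bx)/V^{n-k}\to0$ as $V\to\infty$. For large $V$ and small $\xi$, every fPO allocation thus has $P(\bx)<P^*/\alpha^n$.\qed

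\end{document}
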